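\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Almost Uniform Sampling From Neural Networks by Random Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ points and a feedforward linear threshold architecture with $k$ neurons and $W<n$ parameters, Wu and Santhanam showed that one can draw weights in time $O(nW^3)$ so that every achievable labeling of the points has probability at least $\left(\frac{W}{2enk}\right)^W$. We give a short, self-contained proof of this result using a simpler sampler: each neuron puts random targets $\pm1$ on a random set of points, and solves the resulting linear equations. The sampler takes time $O(nW^2)$, and the bound holds for all $W\le 2nk$. We also recover their sharper bound for a single neuron.
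\end{abstract}

\section{Introduction}

Fix points $\x_1,\ldots,\x_n\in\R^d$ and a feedforward network of $k$ linear threshold neurons with $W<n$ parameters. As the parameters vary, the network labels the points in at most $(enk/W)^W$ ways, see \cite{baum} or \cite[Section 6.2]{anthony}. Some of these labelings may come from an arbitrarily thin set of weights, and so are rarely seen if the weights are drawn without looking at the points.

The main theorem of Wu and Santhanam \cite[Theorem 6]{wu} is that a polynomial time sampler can nevertheless give every labeling probability at least $(W/2enk)^W$. Our goal is a simpler proof of this guarantee. We get one by changing the sampler, and we make no claim about the distribution of theirs.

The argument in \cite{wu} first samples a chamber of a hyperplane arrangement. It restricts the arrangement to a random hyperplane, recurses in one dimension less, and pushes the resulting point off the hyperplane. A lower bound on the number of faces of a chamber gives a recurrence for the probability, whose solution is estimated by a bound on binomial coefficients. The estimates for different neurons, adjusted for any loss of rank, are then combined by the entropy argument of \cite[Theorem 6.1]{anthony}. Separately, \cite{wu} studies a random walk on chambers whose rapid mixing it conjectures (see \cite{marc} for arrangements in $\R^3$). That walk plays no part in the main theorem, and we do not treat it.

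We use instead the fact that a threshold neuron is pinned down by a few points where its weighted sum can be taken to be exactly $\pm1$. This fact is classical. It is a case of the description of minimal faces of polyhedra \cite[Chapter 8]{schrijver}, and it underlies the bound of Muroga, Toda and Takasu \cite{muroga} on the size of integer weights. We prove it in full, by the extremal argument found in H{\aa}stad \cite{hastad}. Describing a labeling by a few of its points is the sample compression of Littlestone and Warmuth \cite{littlestone}. Closest to our encoding, Wang and Scott \cite{wang} bound a VC dimension by storing one (point, neuron, sign) triple for each parameter of a threshold layer, and they decode by quadratic programming. Bolager et al.\ \cite{bolager} build weights layer by layer from random pairs of data points, with function approximation as the aim.

What we add is the observation that such a description can be guessed for the whole network at once, by independent coin tosses. Every labeling is then forced by one particular outcome of the tosses, and the theorem comes from writing down the probability of that outcome.

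\section{Setup and Notations}

Number the neurons $1,\ldots,k$ so that each one reads only coordinates of the input and outputs of earlier neurons. Neuron $k$ gives the label. Neuron $j$ has a parameter vector $\w_j\in\R^{m_j}$ whose last coordinate is its bias, and $W=m_1+\cdots+m_k$.

Let $X=\{\x_1,\ldots,\x_n\}$ be the sample, which need not be in general position. Write $\z_{ij}\in\R^{m_j}$ for the values that neuron $j$ reads when the input is $\x_i$, followed by a $1$. The neuron outputs $1$ if $\z_{ij}^T\w_j\ge0$, and $0$ otherwise. Let $S_X\subseteq\{0,1\}^n$ be the set of labelings of $X$ obtained as the parameters range over $\R^W$.

\medskip
\noindent\textbf{Problem} Draw $\w_1,\ldots,\w_k$ in time polynomial in $n$ and $W$, so that each element of $S_X$ results with probability at least $(W/2enk)^W$.
\medskip

As in \cite{wu}, time counts operations on real numbers and random draws, each at unit cost.

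\paragraph{Background}
Nonzero vectors $\z_1,\ldots,\z_n\in\R^m$ define the arrangement of hyperplanes $\z_i^T\w=0$. Its \emph{chambers} are the nonempty sets of the form
\[
\{\w\in\R^m: s_i\z_i^T\w>0\text{ for all }i\},\qquad s\in\{-1,1\}^n .
\]

\section{A property of hyperplane arrangements}

The following classical statement is all the geometry we need.

\begin{proposition}\label{p:pin}
Let $\z_1,\ldots,\z_n\in\R^m$ have rank $r$, let $s\in\{-1,1\}^n$, and suppose that some $\w$ has $s_i\z_i^T\w>0$ for all $i$. Then there is a set $I$ of $r$ indices such that the system
\begin{equation}\label{e:pin}
\z_i^T\w=s_i,\qquad i\in I,
\end{equation}
is solvable, and every solution has $s_i\z_i^T\w\ge1$ for all $1\le i\le n$.
\end{proposition}

\begin{proof}
By scaling, the set
\[
P=\{\w: s_i\z_i^T\w\ge1\text{ for all }i\}
\]
is nonempty. Choose $\bv\in P$ at which as many of these $n$ inequalities as possible are tight, that is, hold with equality. Let $L$ be the span of the $\z_i$ whose inequalities are tight at $\bv$.

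Suppose that some $\z_h$ lies outside $L$. Take $\bu$ orthogonal to $L$ with $s_h\z_h^T\bu<0$, and move from $\bv$ in the direction $\bu$. The tight inequalities stay tight, while inequality $h$ eventually fails. So there is a first moment at which a further inequality becomes tight. At that moment we are still in $P$, contrary to the choice of $\bv$.

Hence $L$ contains every $\z_i$ and has dimension $r$. Let $I$ index a basis of $L$ chosen among the tight $\z_i$. Then $\bv$ solves \eqref{e:pin}. For any solution $\w$, the difference $\w-\bv$ is orthogonal to $L$, so $s_i\z_i^T\w=s_i\z_i^T\bv\ge1$ for all $i$.
\end{proof}

\section{Sampling labelings}

Proposition~\ref{p:pin} suggests that we guess the system \eqref{e:pin} and solve it. Section~\ref{s:one} does so for one neuron, and recovers the bound of \cite[Theorem 2]{wu}. Section~\ref{s:net} does so for a network, and proves the main theorem. Neither section depends on the other.

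\subsection{The interpolation approach}
\label{s:one}

Let $\z_1,\ldots,\z_n\in\R^m$ be nonzero vectors of rank $m$. Choose a set $I$ of $m$ indices and signs $(t_i)_{i\in I}$ uniformly at random, and solve $\z_i^T\w=t_i$, $i\in I$, by Gaussian elimination. Output the solution found. If there is none, or if it lies on one of the hyperplanes, output instead a uniform point of $[0,1]^m$, which is almost surely in a chamber.

\begin{theorem}\label{t:one}
This procedure takes time $O(m^3+nm)$, and its output lies in any given chamber with probability at least
\[
\frac{1}{2^m\binom nm}\ge\left(\frac{m}{2en}\right)^m .
\]
\end{theorem}

\begin{proof}
Elimination costs $O(m^3)$ and the other steps cost $O(nm)$. There are $2^m\binom nm\le(2en/m)^m$ equally likely choices of indices and signs. By Proposition~\ref{p:pin}, at least one of them leads to the given chamber.
\end{proof}

\subsection{Sampling for general networks}
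\label{s:net}

For a network, Algorithm RI (for Random Interpolation) draws one table of targets, with a row for each point and a column for each neuron. A zero entry means that no target is set. Since the algorithm always returns weights, the labeling it produces always lies in $S_X$.

\begin{algorithm}[ht]
\caption{RI}
\textbf{Input:} the architecture and the sample $X$\\
\textbf{Output:} parameters $\w_1,\ldots,\w_k$
\begin{itemize}
\item[1.] Put $q=\frac{W}{2nk}$. Draw an $n\times k$ table $A$ with independent entries, equal to $-1,0,1$ with probabilities $\frac{q}{1+2q},\frac{1}{1+2q},\frac{q}{1+2q}$.
\item[2.] For $j=1,\ldots,k$, compute $\z_{1j},\ldots,\z_{nj}$ from the neurons already chosen, and use Gaussian elimination to find any $\w_j$ with
\[
\z_{ij}^T\w_j=A_{ij}\quad\text{whenever }A_{ij}\ne0 .
\]
If there is none, put $\w_j=0$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{t:main}
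Let the architecture have $k$ neurons and $W\le2nk$ parameters, and let $X$ be any sample of size $n$. Algorithm RI takes time $O(nW^2)$, and it produces every labeling in $S_X$ with probability at least
\[
\left(\frac{W}{2enk}\right)^W .
\]
\end{theorem}

\begin{proof}
For neuron $j$ we draw $n$ entries, solve at most $n$ equations in $m_j$ unknowns, and evaluate $n$ outputs. This costs $O(nm_j^2)$, and $\sum_j m_j^2\le W^2$.

Fix a labeling in $S_X$ and a reference network that produces it. In that network, let $\z^*_{ij}$ be what neuron $j$ reads on input $\x_i$, and let $s_{ij}$ be $1$ or $-1$ according as it outputs $1$ or $0$. The parameters of neuron $j$, with the bias slightly raised, form a vector $\w$ with $s_{ij}(\z^*_{ij})^T\w>0$ for all $i$. Proposition~\ref{p:pin} therefore gives a set $I_j$ of at most $m_j$ indices for this neuron. Define a table $A^*$ by
\[
A^*_{ij}=s_{ij}\ \text{ if }i\in I_j,\qquad A^*_{ij}=0\ \text{ otherwise.}
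\]

If $A=A^*$, then every neuron has the same outputs on $X$ as in the reference network. Indeed, if this holds for the neurons before $j$, then $\z_{ij}=\z^*_{ij}$ for all $i$. Step 2 then solves exactly the system \eqref{e:pin} for $I_j$, and by Proposition~\ref{p:pin} it holds for neuron $j$ too. In particular, the algorithm produces the given labeling.

The table $A^*$ has $a\le W$ nonzero entries. Since $q\le1$ and $1+2q\le e^{2q}$,
\[
\Pr[A=A^*]=\frac{q^a}{(1+2q)^{nk}}\ge\frac{q^W}{e^{2qnk}}=\left(\frac{W}{2enk}\right)^W.\qedhere
\]
\end{proof}

\begin{remark}
The range $W\le2nk$ contains the range $W<n$ for which the result is stated in the abstract of \cite{wu}. Some restriction on $W$ is necessary, since the bound exceeds $1$ once $W>2enk$.
\end{remark}

\end{document}
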